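# Hierarchical Universal Coding Without Exceptional Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feder and Merhav proved that a two-stage mixture over a hierarchy of source classes is essentially optimal for most sources of most classes. We ask what happens at the remaining sources when the code of each class is designed without looking at the other classes. For arbitrary classes, we determine exactly which overheads can be guaranteed at every source. The answer extends Kraft's inequality, and shows that separate design can double the minimax redundancy but need do no worse. A two-part code turns an overhead guarantee of $\ell$ nats into $\ell+\ln\ell+1+o(1)$, and all three terms are sharp.

For smooth memoryless classes, the loss is governed by incidence geometry. Over hierarchies of one-parameter classes of ternary sources, the worst-case redundancy of the best two-stage mixture of capacity-achieving priors is $(5/4+o(1))\ln n$ for straight classes and $(11/8+o(1))\ln n$ for classes of bounded curvature. No other separately chosen priors do better, although $\ln n+O(1)$ suffices for all these sources together.

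**Index Terms**—Universal coding, minimax redundancy, two-stage mixtures, two-part codes, Kraft's inequality, point–line incidences.

## I. Introduction

The smallest worst-case redundancy for a class of sources is the capacity of the class [7]. When the source may lie in any of several classes $\Lambda_1,\dots,\Lambda_M$, it is natural to build a code for each class and then merge these codes. One may mix them, following Ryabko [14], or use a two-part code whose header names a class. Feder and Merhav [6] developed the general theory. They showed that no code appreciably beats a two-stage mixture outside an exceptional set of small prior weight, and they proposed giving each class its own capacity-achieving prior. The average cost of merging is then an *inter-class capacity*. They left undecided whether two-part codes are optimal in general. Later work, such as [3], constructs adaptive codes for particular hierarchies.

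The proposed priors are chosen one class at a time, and the exceptional set is measured by those same priors. This suggests a question that does not seem to have been asked: *what does it cost to merge separately designed codes if no source may be declared exceptional?* We answer it in three steps.

First, for arbitrary overlapping classes, we characterize the overheads that can be guaranteed at every source, whatever the class codes are. The inter-class capacity does not control them. It can tend to zero while the redundancy doubles.

Second, we show that two-part codes give the same guarantees up to a logarithmic term, which we determine together with its additive constant. In particular, every class of capacity $C$ has a deterministic two-part code, naming a single source, with redundancy at most $C+\ln C+1+o(1)$ throughout the class. The code is the strict minimum message length code of Wallace [15], whose behavior is known for regular parametric models (see also [12]). For general classes, the standard guarantee is the index of resolvability [1], which can greatly exceed the capacity. Bounds of the form $I+\ln I+O(1)$ follow from the strong functional representation lemma [11], recently sharpened in [10], but they average over a prior or use shared randomness.

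Third, we show that the loss from separate design persists for smooth classes of memoryless sources, and we compute it for three letters. The coefficient of $\ln n$ is set by the number of points that can each lie on its own class while avoiding all the others. For lines in the plane, this number was bounded above by Cohen, Pohoata and Zakharov [5] and below by Pohoata [13], building on [8]. We use the first result and adapt the second. The reduction from coding, the curved case, and the converse for all separately chosen priors appear to be new.

Section II fixes notation. Sections III, IV and V treat the three steps in turn. Two constructions are deferred to the appendices.

## II. Background

Strings $\boldsymbol x$ range over a finite set $\mathcal X^n$. Logarithms are natural, redundancies are not divided by $n$, and integer constraints on lengths are ignored. A *code* is thus a function $Q\ge0$ with $\sum_{\boldsymbol x}Q(\boldsymbol x)\le1$. Its redundancy at a source $P$ is $D(P\|Q)=E_P\ln(P/Q)$. We use this notation for every nonnegative $Q$.

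A *class* is a nonempty compact set of probability mass functions (PMFs), and $P_w$ is the mixture under a prior $w$. The capacity of a class $\Lambda$ satisfies
$$C(\Lambda)=\min_Q\sup_{P\in\Lambda}D(P\|Q),$$
and the minimum is attained by $P_{w^*}$ for a capacity-achieving prior $w^*$ [7].

A *hierarchy* is a finite list of classes $\Lambda_1,\dots,\Lambda_M$ with union $\Lambda$. As in [6], it may depend on $n$. A *class code* $Q_i$ is any code with finite redundancy at every source of $\Lambda_i$. A prior $\pi$ on the indices gives the mixture and the two-part code
$$Q_\pi=\sum_i\pi_iQ_i,\qquad \hat Q_\pi=\max_i\pi_iQ_i .\tag{1}$$
The *overhead* of a code $Q$ at $P\in\Lambda_i$ is
$$r_i(Q,P)=D(P\|Q)-D(P\|Q_i)=E_P\ln(Q_i/Q).\tag{2}$$
The mutual information between the index and the string is
$$I(\pi;P_1,\dots,P_M)=\sum_i\pi_iD\Big(P_i\Big\|\sum_j\pi_jP_j\Big)=\min_Q\sum_i\pi_iD(P_i\|Q).\tag{3}$$
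The inter-class capacity of [6] is $c=\max_\pi I(\pi;P_{w_1^*},\dots,P_{w_M^*})$. For $Q_i=P_{w_i^*}$ and the maximizing $\pi$, it bounds the $w_i^*$-average of $r_i(Q_\pi,P)$. Our concern is the supremum over $P$.

## III. A Kraft Inequality for Overlapping Classes

Call a vector $(\ell_1,\dots,\ell_M)$ of nonnegative numbers *admissible* if
$$I(\pi;P_1,\dots,P_M)\le\sum_i\pi_i\ell_i\quad\text{for all }\pi\text{ and all }P_i\in\Lambda_i.\tag{4}$$
Since $I$ is convex in each $P_i$, the inequality then holds also when each $P_i$ is a mixture over $\Lambda_i$.

***Theorem 1:*** The following are equivalent.

(a) The vector $(\ell_i)$ is admissible.

(b) For every choice of class codes, there is a prior $\pi$ with $r_i(Q_\pi,P)\le\ell_i$ for every $i$ and every $P\in\Lambda_i$.

(c) For every choice of class codes of the form $P_{w_i}$, with $w_i$ a prior on $\Lambda_i$, some code meets these bounds.

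If the classes occupy disjoint sets of strings, the left side of (4) is the entropy of $\pi$, and admissibility becomes $\sum_ie^{-\ell_i}\le1$. This is the overhead $\ln(1/\pi_i)$ found in [6, Sec. V] for distinguishable classes. If each class is a single source, the theorem is the redundancy–capacity theorem with input costs.

The least admissible constant is
$$\bar c=\max_{\pi,\;P_i\in\Lambda_i}I(\pi;P_1,\dots,P_M)\le\min\{\ln M,\;C(\Lambda)\}.$$
With capacity-achieving priors and a suitable $\pi$, therefore, every $P\in\Lambda_i$ satisfies
$$D(P\|Q_\pi)\le C(\Lambda_i)+\bar c\le2C(\Lambda).\tag{5}$$

The factor 2 cannot be lowered. Let $\Lambda_i$ consist of the point masses on $\{1,\dots,M\}\cup\{M+i\}$. Then $C(\Lambda)=\ln 2M$ and $c=(\ln M)/(M+1)$. For every $\pi$, however, some string $M+i$ receives probability at most $1/(M(M+1))$.

The proof of Theorem 1 uses a standard fixed-point principle.

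***Lemma 1:*** Let $A$ be finite. Let $u_a$, $a\in A$, be lower semicontinuous functions from the PMFs on $A$ to $(-\infty,\infty]$. If $\sum_{a:v_a>0}v_au_a(v)\le0$ for every $v$, then some $v$ has $u_a(v)\le0$ for all $a$.

*Proof:* The sets $\{u_a\le0\}$ are closed, and every $v$ belongs to one of them with $v_a>0$. By the Knaster–Kuratowski–Mazurkiewicz theorem [9], such sets have a common point. □

*Proof of Theorem 1:* Assume (a), and let $A$ be a finite set of pairs $(i,P)$ with $P\in\Lambda_i$. Given a PMF $v$ on $A$, let $\pi$ be the marginal of $i$, and let $\bar P_i$ be the conditional mean of $P$ given $i$. The $v$-average of $r_i(Q_\pi,P)$ equals
$$I(\pi;\bar P_1,\dots,\bar P_M)+D\Big(\sum_i\pi_i\bar P_i\Big\|Q_\pi\Big)-\sum_i\pi_iD(\bar P_i\|Q_i).$$
By the log-sum inequality and (4), this is at most $\sum_i\pi_i\ell_i$. Lemma 1, applied to $r_i(Q_\pi,P)-\ell_i$, gives a $\pi$ that serves all pairs in $A$. Each pair imposes a closed condition on $\pi$, so compactness yields (b).

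Clearly (b) implies (c). Under (c), averaging (2) over $w_i$ gives $D(P_{w_i}\|Q)\le\ell_i$. By (3), the mixtures $P_{w_i}$ satisfy the inequality in (4). Mixtures of maximal support are class codes, and they are dense among all mixtures. Continuity of $I$ gives (a). □

## IV. Two-Part Codes Lose Only a Logarithm

A two-part code uses only the largest term of a mixture, so its loss might be expected to grow with the overlap of the classes. In fact, the loss is bounded in terms of $\ell_i$ alone.

***Theorem 2:***

(a) If $(\ell_i)$ is admissible, then for every choice of class codes there is a prior $\tau$ with
$$r_i(\hat Q_\tau,P)\le\ell_i+\ln(1+\ell_i)+4$$
for every $i$ and every $P\in\Lambda_i$. If all $\ell_i$ equal $\ell$, the bound may be replaced by $\ell+\ln\ell+1+o(1)$ as $\ell\to\infty$, uniformly over hierarchies and class codes.

(b) For every class $\Lambda$ and every code $Q$, there is a two-part code $q=\max_j\sigma_jP_j$, with finitely many $P_j\in\Lambda$ and $\sum_j\sigma_j\le1$, such that every $P\in\Lambda$ satisfies
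$$D(P\|q)\le\frac{R+2}{R+1}\,[R+\ln(R+2)],\qquad R=D(P\|Q).\tag{6}$$

The right side of (6) is $R+\ln R+1+o(1)$. Grouping the $P_j$ by class gives priors $w_i$ and $\pi$ with $\max_i\pi_iP_{w_i}\ge q$. Thus a two-part code with *jointly* designed priors is within a logarithm of any code at every source, whereas a mixture with *separately* designed priors can lose a factor of 2.

***Theorem 3:*** There is a sequence of finite classes with capacities $C\to\infty$ for which every code $\max_j\sigma_jP_j$ as in Theorem 2(b) has worst-case redundancy at least $C+\ln C+1-o(1)$.

The proof is in Appendix I. Regarding each source as a class, we see that the asymptotic bounds in both parts of Theorem 2 are sharp.

Theorem 2 rests on the following fact: the two-part code that is best on average competes with every code that it could have named. The perturbation argument is analogous to the one for log-optimal portfolios [2].

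***Lemma 2:*** Let $\mathcal Q$ be a compact set of codes. Let $S$ be a PMF such that every string in its support has positive mass under some member of $\mathcal Q$. Among the functions $q=\max_j\sigma_jQ^{(j)}$, with finitely many $Q^{(j)}\in\mathcal Q$ and $\sum_j\sigma_j\le1$, choose one that maximizes $E_S\ln q$. Then
$$E_S(Q'/q)^\beta\le\frac1{1-\beta}\quad\text{for all }Q'\in\mathcal Q,\ 0<\beta<1.\tag{7}$$

*Proof:* At most $|\mathcal X|^n$ terms are ever needed, so a maximizer exists by compactness. It is positive on the support of $S$. For $t>0$, the function $\max\{q,tQ'\}/(1+t)$ is a competitor. Hence
$$E_S\ln^+(tQ'/q)\le\ln(1+t).$$
Multiply by $\beta^2t^{-\beta-1}$ and integrate over $t>0$. The left side becomes $E_S(Q'/q)^\beta$. The right side becomes $\Gamma(1+\beta)\Gamma(2-\beta)/(1-\beta)$, and $\Gamma\le1$ on $[1,2]$. □

*Proof of Theorem 2:* For nonnegative $m$ and $\phi$ with $D(P\|m)<\infty$, Jensen's inequality gives
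$$\beta E_P\ln\phi\le D(P\|m)+\ln\sum_{\boldsymbol x:\,m(\boldsymbol x)>0}m(\boldsymbol x)\phi(\boldsymbol x)^\beta.\tag{8}$$

For (b), restrict $Q$ to the union of the supports of the sources, and normalize it to obtain $S$. (If the restriction vanishes, there is nothing to prove.) Then $D(P\|S)\le R$. Apply Lemma 2 with $\mathcal Q=\Lambda$, and then (8) with $m=S$, $\phi=P/q$ and $\beta=(R+1)/(R+2)$.

For (a), we first find a mixture $S$ over $\Lambda$ and a prior $\pi$ such that
$$D(P\|S+\pi_iP)\le\ell_i\quad\text{for all }i\text{ and }P\in\Lambda_i.\tag{9}$$
Take $A$, $v$, $\pi$ and $\bar P_i$ as in the proof of Theorem 1, and put $S=\sum_j\pi_j\bar P_j$. Independently for each $j$ with $\pi_j>0$, draw a source $P_j$ from $v(\cdot|j)$. Since $D$ is convex and decreasing in its second argument,
$$E\Big[D\Big(P_i\Big\|\sum_j\pi_jP_j\Big)\,\Big|\,P_i\Big]\ge D(P_i\|S+\pi_iP_i).$$
By (4), the $v$-average of $D(P\|S+\pi_iP)-\ell_i$ is therefore nonpositive. Lemma 1 gives (9) on $A$, and compactness in $(S,\pi)$ gives it everywhere.

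Apply Lemma 2 to this $S$ and to $\{Q_1,\dots,Q_M\}$, and choose a prior $\sigma$ with $\hat Q_\sigma\ge q$. Put $\tau=(1-\epsilon)\sigma+\epsilon\pi$. Then $\hat Q_\tau\ge(1-\epsilon)q$ and $\hat Q_\tau\ge\epsilon\pi_iQ_i$. With $m=S+\pi_iP$ and $\phi=Q_i/\hat Q_\tau$, these two bounds give
$$\sum m\phi^\beta\le\frac1{(1-\epsilon)(1-\beta)}+\frac1\epsilon .$$
Write $\ell=\ell_i$ and take $\beta=(\ell+1)/(\ell+2)$. By (8) and (9),
$$r_i(\hat Q_\tau,P)\le\frac{\ell+2}{\ell+1}\Big[\ell+\ln\Big(\frac{\ell+2}{1-\epsilon}+\frac1\epsilon\Big)\Big].$$
For $\epsilon=1/2$, the right side exceeds $\ell+\ln(1+\ell)$ by
$$1+\ln\frac{2\ell+6}{\ell+1}+\frac{\ln(2\ell+6)-1}{\ell+1},$$
which decreases in $\ell$ from $2\ln6<4$. For equal large $\ell_i$, take $\epsilon=\ell^{-1/2}$. □

## V. Smooth Classes of Memoryless Sources

The doubling example of Section III was contrived. We now ask how much of the loss survives for regular parametric classes.

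Let $|\mathcal X|=d+1$, and let $\theta\mapsto p_\theta$ be a bi-Lipschitz map from $[-1,1]^d$ into the interior of the probability simplex. Write $P_\theta$ for the memoryless source, and $|\cdot|$ for the maximum norm. Then $D(P_\theta\|P_{\theta'})=O(n|\theta-\theta'|^2)$.

Fix $1\le k<d$. A class will be the graph $\{(u,g(u))\}$ of a map $g:[-1,1]^k\to[-1,1]^{d-k}$ whose partial derivatives are continuous and bounded by 1. It is *$s$-smooth*, for $1\le s\le2$, if every partial derivative satisfies
$$|\partial g(u)-\partial g(u')|\le|u-u'|^{s-1}.$$
The case $s=2$ is that of bounded curvature. A class is *straight* if $g$ is affine, and in formulas we then set $1/s=0$. Depending on the parametrization, straight classes may be linear families or exponential families.

A *rule* assigns to each class and each $n$, measurably, a prior on that class. The prior may depend on nothing else. The rule is *efficient* if its mixtures have redundancy at most $(k/2+o(1))\ln n$ on their own classes, uniformly. A uniform prior on a grid of spacing $n^{-1/2}$ shows that
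$$C(\Lambda_i)\le\tfrac k2\ln n+O(1),\qquad C(\Lambda)\le\tfrac d2\ln n+O(1).\tag{10}$$
In particular, capacity-achieving priors form an efficient rule. For a given rule, take $Q_i=P_{w_i}$ and define
$$W_n=\sup_{\Lambda_1,\dots,\Lambda_M}\ \inf_\pi\ \sup_{\theta\in\Lambda}D(P_\theta\|Q_\pi).$$
The outer supremum runs over all finite hierarchies of the chosen kind, $s$-smooth or straight.

***Theorem 4:*** For every rule,
$$W_n\ge\Big[\frac d2+\frac k4\Big(1+\frac1s\Big)-o(1)\Big]\ln n.\tag{11}$$
For every efficient rule, the coefficient in (11) is exact in each of these cases:

(a) $d=2$ and $k=1$, with straight classes or any $s\in[1,2]$;

(b) $s=1$, with any $k<d$.

For ternary sources, the coefficient is $5/4$ for straight classes, $11/8$ for $s=2$, and $3/2$ for $s=1$. By (10), a code that ignores the hierarchy has coefficient at most 1. Outside cases (a) and (b), we prove only the lower bound. The extremal hierarchies have polynomially many classes; some growth with $n$ is necessary, since $\bar c\le\ln M$. There is no conflict with [6], because the offending sources have small prior weight.

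Consider classes with graphs $g_a$ and marked points $\theta_a=(u_a,g_a(u_a))$. Call the family *$\delta$-separated* if $|g_b(u_a)-g_a(u_a)|\ge\delta$ whenever $b\ne a$. Put
$$\gamma=d-\frac k2\Big(1-\frac1s\Big),\qquad\rho=\frac{\ln n}{\sqrt n},$$
so that the coefficient in (11) is $(k+\gamma)/2$. Let $B(\theta)$ be the ball of radius $\rho$ about $\theta$. We need three lemmas.

***Lemma 3:*** There is a sequence $\eta_n$, decaying faster than every power of $n$, such that every prior $w$ and every $\theta$ satisfy
$$D(P_\theta\|P_w)\ge(1-\eta_n)\ln\frac1{w(B(\theta))+\eta_n}-\ln2 .$$

*Proof:* Consider the event that the empirical PMF is within a small constant times $\rho$ of $p_\theta$. By Hoeffding's inequality, it has probability at least $1-\eta_n$ under $\theta$, and at most $\eta_n$ under every parameter outside $B(\theta)$. Apply data processing to its indicator. □

***Lemma 4:*** For each $\epsilon>0$ there is $\kappa>0$ with the following property. For every rule, every $n\ge2$ and every $\delta\in(0,1)$, there is a $\kappa\delta$-separated family of at least $\kappa\delta^{-\gamma+\epsilon}$ classes of the chosen kind, whose priors satisfy $w_a(B(\theta_a))\le\rho^k/\kappa$.

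The proof is in Appendix II.

***Lemma 5:*** Let $d=2$ and $k=1$. A $\delta$-separated family of straight classes, or of $s$-smooth classes with $s>1$, has at most $\delta^{-\gamma-o(1)}$ members.

*Proof:* By [5, Corollary 1.2], among $N\ge2$ points of the unit square, each with a line through it, some point is within $O_\epsilon(N^{-2/3+\epsilon})$ of another point's line. This settles the straight case, where $\gamma=3/2$.

Otherwise, cover $[-1,1]^2$ by $O(r^{-2})$ squares of side $r=(\delta/2)^{1/s}$. For the marked points in one square, replace each curve by its tangent at its marked point. Over that square, the vertical error is at most $r^s=\delta/2$. After rescaling by $1/r$, the cited result bounds the number of these points by $(r/\delta)^{3/2+o(1)}$. The total is at most $\delta^{-3/2-1/(2s)-o(1)}$. □

*Proof of Theorem 4:* For (11), take the family of Lemma 4 with $\delta=\rho\ln n$, and let $M$ be its size. For large $n$, the ball $B(\theta_a)$ meets no class except the $a$th. Given $\pi$, choose $a$ with $\pi_a\le1/M$. The overall prior $\sum_b\pi_bw_b$ gives $B(\theta_a)$ mass at most
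$$\frac{\rho^k}{\kappa M}\le n^{-(k+\gamma-\epsilon)/2+o(1)}.$$
Lemma 3 now gives (11), since $\epsilon$ is arbitrary.

Case (b) follows from (10) and Theorem 1 with $\ell_i=C(\Lambda)$. For the rest of (a), fix a hierarchy and put $\delta=n^{-1/2}(\ln n)^{-2}$. Let $U_i$ be the set of points of $\Lambda$ at vertical distance less than $\delta$ from $\Lambda_i$. There are finitely many patterns of membership in these sets, so the minimax theorem for matrix games gives
$$v:=\max_\pi\min_{\theta\in\Lambda}\pi\{i:\theta\in U_i\}=\min_\mu\max_i\mu(U_i),$$
where $\mu$ ranges over finitely supported distributions on $\Lambda$.

Draw $N=\lceil1/(2v)\rceil$ independent points from an optimal $\mu$, and attach to each the first class that contains it. Call an ordered pair of distinct draws a conflict if the first lies in the set $U_i$ attached to the second. The expected number of conflicts is at most $N(N-1)v\le N/2$. In some realization, deleting one point per conflict thus leaves a $\delta$-separated family of size at least $1/(4v)$. By Lemma 5, $\ln(1/v)\le(\gamma/2+o(1))\ln n$.

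For the optimal $\pi$ and every $\theta\in\Lambda$, convexity gives
$$D(P_\theta\|Q_\pi)\le\ln(1/v)+\max_{i:\,\theta\in U_i}D(P_\theta\|Q_i).\tag{12}$$
It remains to extend the efficiency of $Q_i$ from $\Lambda_i$ to $U_i$. Choose $\theta'\in\Lambda_i$ with $|\theta-\theta'|<\delta$, and put $\varphi=\ln(P_{\theta'}/Q_i)$ and $B=B(\theta')$. Efficiency and Lemma 3 give $w_i(B)\ge n^{-O(1)}$. By Jensen's inequality,
$$\varphi\le O(\ln n)+\int\ln(P_{\theta'}/P_\vartheta)\,w_i(d\vartheta|B).$$
Under $P_{\theta'}$, the integral is a sum of $n$ independent terms, each of size $O(\rho)$ and mean $O(\rho^2)$. Also, $P_{\theta'}\{\varphi\le-t\}\le e^{-t}$. Hence $\|\varphi\|_2=O(\ln^2n)$ in $L^2(P_{\theta'})$. In the same space,
$$\|P_\theta/P_{\theta'}-1\|_2^2=(1+O(\delta^2))^n-1=O(\ln^{-4}n).$$
By the Cauchy–Schwarz inequality,
$$D(P_\theta\|Q_i)=D(P_\theta\|P_{\theta'})+E_\theta\varphi\le D(P_{\theta'}\|Q_i)+O(1).$$
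Thus the right side of (12) is at most $((1+\gamma)/2+o(1))\ln n$, uniformly over hierarchies. □

## Appendix I
## Proof of Theorem 3

We spread the information density over many scales, an idea used for channel simulation in [4] and [11].

Fix a positive PMF $(p_1,\dots,p_J)$ with mean $\mu=\sum_bbp_b$ and entropy $H(p)$. Let $T\to\infty$ and $N=\lceil e^{2JT}\rceil$. The strings are pairs $(b,t)$, with row $b\le J$ and position $t\le N$. Put
$$I_b=\{t:Ne^{-bT}<t\le Ne^{-(b-1)T-\sqrt T}\},\qquad Z_b=\sum_{t\in I_b}\frac1t=(1+o(1))T.$$
Let $P(b,t)=p_b/(tZ_b)$ for $t\in I_b$, and zero otherwise. The class consists of all sources obtained from $P$ by permuting positions within each row. Their uniform mixture is $U(b,t)=p_b/N$, and all have the same divergence from it. Hence
$$C=D(P\|U)=(\mu-\tfrac12+o(1))T.$$

Let $q=\max_j\sigma_jP_j$ and $K=\lfloor Ne^{-\sqrt T}\rfloor$. Write the $K$th smallest value of $q$ in row $b$ as $y_bp_b/(NZ_b)$. Since $|I_b|\le K$, some source is supported on the $K$ smallest positions of every row. Its redundancy is at least
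$$C+\sum_bp_b\ln(Z_b/y_b).\tag{13}$$
We claim that $\sum_bp_b\ln(1/y_b)\ge H(p)-o(1)$. We may assume that all $y_b>0$.

At least $N-K$ positions of row $b$ reach the stated value. Counting those served by each codeword gives
$$N-K\le\sum_j\big|\{t\in I_b:t\le\sigma_jN/y_b\}\big|.\tag{14}$$
In particular, $y_b\le1+o(1)$ for all $b$. The claim therefore holds if some $y_b<e^{-\sqrt T/3}$.

Otherwise, put $a_b=e^{-bT-\sqrt T/3}$. A codeword with $\sigma_j\le a_b$ contributes nothing to (14). One with $\sigma_j>a_{b-1}$ contributes at most $|I_b|\le\sigma_jNe^{-2\sqrt T/3}$. It follows that
$$(1-o(1))\,y_b\le\sum_{j:\,a_b<\sigma_j\le a_{b-1}}\sigma_j .$$
These ranges are disjoint, so $\sum_by_b\le1+o(1)$. Gibbs' inequality proves the claim.

Consequently, (13) is at least $C+\ln C+H(p)-\ln\mu-o(1)$. For a geometric law, $H(p)-\ln\mu\to1$ as $\mu\to\infty$. Truncating such laws and taking a diagonal sequence completes the proof. □

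## Appendix II
## Proof of Lemma 4

The use of trace-zero algebraic integers within one cell below is due to Pohoata [13]. We repeat the cell, bend each surface so that it misses distant points, and randomize so that a class does not reveal its marked point. Implied constants depend only on $d$ and the field.

*The field.* Take a totally real number field of degree $f\ge\max\{2,1/\epsilon\}$, regarded as a subfield of $\mathbb R$, with ring of integers $\mathcal O$. Let $\|a\|$ be the largest modulus of the other $f-1$ conjugates of $a$. A nonzero $a\in\mathcal O$ has a nonzero integer norm, so
$$|a|\ge\|a\|^{1-f}.\tag{15}$$
The conjugates embed $\mathcal O$ as a lattice in $\mathbb R^f$, and the trace-zero elements form a sublattice of rank $f-1$. This gives two facts.

- For $T\ge1$, the set $\mathcal O(T)=\{a:|a|\le T,\ \|a\|\le T\}$ has order $T^f$ elements, of which order $T^{f-1}$ have trace zero.
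- There is $T_0\ge1$ such that every real $t$ has an approximant $[t]\in\mathcal O$ with $|[t]-t|\le T_0$ and $\|[t]\|\le T_0$.

*The points.* Put
$$G=\lceil\delta^{-1/s}\rceil,\qquad T=T_0\,\delta^{-(1-1/s)/(2f)}.$$
Choose a column $m\in\{0,\dots,G-1\}^k$, a level $j\in\{0,\dots,G-1\}$, a vector $x\in\mathcal O(T)^k$, and a trace-zero $z\in\mathcal O(T^2)$. Associate with this choice the point and affine function
$$X=x+[10Tm],\qquad Y=x\cdot x+z+[10kT^2j],\qquad A(V)=Y+2x\cdot(V-X),$$
where brackets act coordinatewise. The number of choices has order
$$G^{k+1}T^{kf+2f-2}\ge\delta^{-(1+k/2+k/(2s))+1/f}.\tag{16}$$

For a different choice, marked by primes, let $\Delta=Y'-A(X')$. Then $\Delta\in\mathcal O$ and $\|\Delta\|\le14kT^2$. By (15),
$$\Delta=0\quad\text{or}\quad|\Delta|\ge2\lambda,\qquad\text{where }\ 2\lambda=(14kT^2)^{1-f}.\tag{17}$$
Within a single column, $\Delta\ne0$. Indeed, for $m'=m$,
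$$\Delta=(x'-x)\cdot(x'-x)+z'-z+[10kT^2j']-[10kT^2j].$$
If $j'\ne j$, the last difference has modulus at least $(10k-2)T^2$, and the other terms total at most $(4k+2)T^2$. If $j'=j$ and $x'\ne x$, the trace of $\Delta$ is a positive sum of squares. In the remaining case, $\Delta=z'-z\ne0$.

*The surfaces.* Fix a smooth function $\chi$ that equals 1 on $[-3,3]^k$ and vanishes outside $[-4,4]^k$. Independently draw a shift $\xi$, uniform on $[-T,T]^k$, and a fair bit $e_m$ for each column. Move a point of column $m$ to $(X+\xi,\,Y+\lambda e_m)$, and assign it the surface
$$V\mapsto A(V-\xi)+\lambda\sum_{m'}\tilde e_{m'}\,\chi(V/T-10m').\tag{18}$$
Here $\tilde e_m=e_m$, and $\tilde e_{m'}=1-e_{m'}$ for $m'\ne m$. In the straight case $G=1$, and we omit all terms involving bits.

Since $|X+\xi-10Tm|\le3T$, each surface passes through its own point. Its vertical gap to another point is $\Delta$ in the same column and $\Delta\pm\lambda$ in any other. By (17), every such gap has modulus at least $\lambda$.

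Divide horizontal coordinates by $10TG$, and multiply vertical coordinates by $\kappa_1/(T^2G)$, where $\kappa_1$ is a small constant. The marked points now lie over $[-1,1]^k$, and the affine parts have coefficients $O(\kappa_1)$. The gap bound $\lambda$ becomes a number $h$ of order $\kappa_1\delta$. The bumps have disjoint supports, first derivatives $O(hG)$ and second derivatives $O(hG^2)$. The Hölder constant of their first derivatives, with exponent $s-1$, is therefore $O(hG^s)=O(\kappa_1)$.

Next add one common random affine function to the heights of all points and surfaces. Its $k+1$ coefficients are independent and uniform on $[-1/(2k+2),\,1/(2k+2)]$. The gaps are unchanged.

Finally, copy the configuration once for each point $\zeta$ of a $\delta$-grid in $[-1,1]^{d-k-1}$, using $\zeta$ as the constant value of the remaining components of $g$. For small $\kappa_1$, all the graphs are classes of the chosen kind. Their separation has order $\delta$, and by (16) their number is at least of order $\delta^{-\gamma+1/f}$.

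*The priors.* A class is determined by its affine part $\alpha\in[-1,1]^{k+1}$, its bits $\tilde e$, and $\zeta$. Fix an index $a$. The bits $\tilde e$ are uniform and independent of $\xi$. Given $\xi$ and the bits, $\alpha$ has a bounded density. The abscissa $u_a$ is a function of $\xi$ and has density $O(G^k)$, supported in a cube about $m/G$. These cubes are disjoint, and for each $\zeta$ all $G^k$ columns hold equally many points.

Now choose $a$ uniformly. By the preceding paragraph, the joint law of $(\Lambda_a,u_a)$ is at most a constant times the product of a fixed probability law on classes and Lebesgue measure. The prior $w_a$ depends on $\Lambda_a$ alone, so Fubini's theorem gives
$$E\,w_a(B(\theta_a))=O(\rho^k).$$
In some realization, at least half of the indices thus satisfy $w_a(B(\theta_a))=O(\rho^k)$. Discarding the others proves the lemma. □
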